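# Nonparametric regression from distances over metric graphs

Claude

*Autonomous unpublished manuscript*

## Summary

Many methods for data on a road or river network see the network only through the distances between observation sites. This work determines what is lost in this way. We consider regression with Gaussian noise at $n$ uniformly sampled sites, for functions in a Sobolev ball of integer order $k\ge2$ with Kirchhoff vertex conditions. We take the worst case over connected metric graphs of unit length with at most $b$ independent cycles. From shortest path distances, the minimax mean squared error is, up to logarithmic factors,
$$n^{-2k/(2k+1)}+\{\min(b,n)/n^2\}^{2/3}.$$
Thus, once cycles are as numerous as observations, no such method improves on the exponent $2/3$ of a local average, whatever the value of $k$. From resistance distances, an explicit estimator attains the optimal rate $n^{-2k/(2k+1)}$ for any number of cycles. Finally, consider all distances that scale with the graph, equal length on an interval and add across cut points. When distances are recorded to finite precision, resistance is the only one of these that permits an error $o(n^{-2/3})$ uniformly over graphs.

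*Some key words:* Linear network, minimax rate, nonparametric regression, resistance distance, shortest path distance

## 1. Introduction

The usual way to carry a spatial method to a network is to replace the Euclidean distance by the shortest path distance (Okabe & Sugihara, 2012). This gives network versions of nearest neighbour smoothing, geographically weighted regression (Lu et al., 2014) and kriging. The known objection is that covariance models may cease to be valid (Ver Hoef, 2018). Anderes et al. (2020) therefore proposed the resistance distance of Klein & Randić (1993), and Bolin & Simas (2026) extended their construction to general metric graphs. These results concern particular models. They leave open whether a better use of shortest path distances could do equally well.

A second line of work uses differential operators on the whole graph (Bolin et al., 2024). Clemente et al. (2026) penalize the second derivative under Kirchhoff conditions, and bound the mean squared error by $O(n^{-2/3})$ on a fixed graph. Bolin et al. (2026) compute this estimator exactly. Both papers report smaller prediction errors than geographically weighted regression for London house prices. In the analysis of Clemente et al. (2026), there are 1601 observations on a graph with about 75,000 vertices and 96,000 edges, hence about 21,000 independent cycles. Asymptotics on a fixed graph say little about such a regime.

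In this paper we let the graph vary with the sample size, and ask how much information a matrix of distances carries. Throughout, the graph has unit length, the noise is Gaussian and the regression function has $k\ge2$ derivatives with Kirchhoff conditions. The sites are uniform, except in Remark 2. Theorem 1 shows that, in the worst case, resistance distances are as good as complete knowledge of the graph. Theorem 2, the main result, finds the minimax rate for shortest path distances, up to logarithms, for every number of cycles. For $k=2$ it moves from $n^{-4/5}$ to $n^{-2/3}$ as this number grows from $n^{4/5}$ to $n$. Theorem 3 shows that every distance other than resistance, in a natural class and recorded to finite precision, meets the same barrier $n^{-2/3}$.

Earlier minimax results assume a known graph with prescribed eigenvalue growth (Kirichenko & van Zanten, 2017), or a neighbourhood graph built on a regular domain (Green et al., 2021). Reconstruction results for metric graphs require a lower bound on edge lengths (Aanjaneya et al., 2012; Lecci et al., 2014), whereas here most edges may contain no observation. Croydon (2018) shows that convergence in the resistance distance yields convergence of the associated diffusions, a probabilistic counterpart of Theorem 1.

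Several of our tools are borrowed. Reduction of a graph to a path is used for denoising by Padilla et al. (2018), and the eigenvalue bound in Lemma 1 is a sampled analogue of that of Friedlander (2005). The leave-one-out argument follows Forster & Warmuth (2002). The lower bound uses priors with matching moments (Lepski et al., 1999; Wu & Yang, 2019), supported on squares as in Špalek (2008). Proofs are in the Supplementary Material below.

## 2. Metric graphs, Sobolev spaces and resistance

### 2.1. *Metric graphs*

A metric graph $G$ is a finite connected graph, possibly with loops and parallel edges, whose edges are intervals of positive length. Integrals over $G$ are with respect to length, and $d$ is the shortest path distance. The number of independent cycles is $\beta(G)=|E|-|V|+1$. For a planar street network it is the number of blocks.

Let $\mathcal G_b$ be the class of graphs with total length one and $\beta(G)\le b$, and let $\mathcal G_\infty$ be the union of these classes. In any such graph, a ball of radius $t\le1$ has length at least $t$.

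### 2.2. *Functional spaces and potentials*

**Definition 1.** *The space $H^k_{NK}(G)$ consists of the functions that belong to $H^k$ on each edge and satisfy the following conditions at each vertex. For $0\le j<k$, the outward derivatives of order $j$ coincide if $j$ is even, and sum to zero if $j$ is odd. We write $\mathcal F_k(G)$ for the set of $f\in H^k_{NK}(G)$ with $\sum_{j=0}^k\int_G|f^{(j)}|^2\le1$.*

For $k=1$ this is the usual space $H^1(G)$, and for $k=2$ it is the space $H^2_{NK}(G)$ of Clemente et al. (2026). For general $k$ these are the vertex conditions associated with powers of the Kirchhoff Laplacian. From now on $k\ge2$ is a fixed integer and $m=\lfloor k/2\rfloor$.

Let $R(x,y)$ be the effective resistance between $x$ and $y$ when resistance along edges equals length, and put $\mathcal E(f,g)=\int_Gf'g'$. We use the following standard facts (Baker & Faber, 2006). The function $R$ is a metric and $R\le d$, with equality on trees. If $\nu$ is a signed measure of total mass zero, its potential $U_\nu(x)=-\frac12\int R(x,y)\,\nu(dy)$ satisfies
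$$\mathcal E(U_\nu,g)=\int g\,d\nu\qquad\text{for all } g\in H^1(G),\tag{1}$$
and (1) determines it up to a constant.

By the triangle inequality, $U_\nu$ is Lipschitz with constant $|\nu|/2$, where $|\nu|$ is the total variation. Every $f\in\mathcal F_k(G)$ equals the potential of $-f''dx$ plus a constant. Hence, for $G\in\mathcal G_\infty$, it is $1/2$-Lipschitz and $|f|\le2$.

### 2.3. *The resistance matrix*

For $v\in\mathbb R^N$, write $\|v\|^2=\langle v,v\rangle=N^{-1}\sum v_i^2$ and $\|v\|_1=N^{-1}\sum|v_i|$. Let $\mathbb B=\{v:\|v\|\le1\}$, and let $Q$ be the matrix that subtracts the mean. Given distinct sites $x_1,\ldots,x_N$ in $G\in\mathcal G_\infty$, let $\boldsymbol g$ be the vector of values of a function $g$, and define
$$K=-\frac1{2N}\,Q\,\big(R(x_i,x_j)\big)_{i,j}\,Q.\tag{2}$$

**Lemma 1.** *The matrix $K$ is positive semidefinite and $\max_i|(Kv)_i|\le\|v\|_1$. At most $1+4\tau^{-1/2}$ of its eigenvalues exceed $\tau>0$. If $g\in H^1(G)$, then $Q\boldsymbol g=K^{1/2}v$ for some $v$ with $\|v\|^2\le\mathcal E(g,g)$.*

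**Lemma 2.** *Let the sites be independent and uniform, and let $f\in\mathcal F_k(G)$. Then $Q\boldsymbol f=K^mw+e$, where*
$$\mathbb E\|e\|^2\le C_k/N,\qquad \mathbb E\|w\|^2\le1,\qquad \Pr(\|w\|_1>4)\le1/N.$$
*If $k$ is odd, then moreover $w=K^{1/2}v$ with $\|v\|\le1$.*

## 3. Nonparametric regression from resistance distances

### 3.1. *Statistical model*

Let $p_0,\ldots,p_n$ be independent and uniform on $G\in\mathcal G_\infty$, with $n\ge2$. We observe
$$y_i=f(p_i)+\varepsilon_i\qquad(i=1,\ldots,n),$$
where the errors are independent $N(0,\sigma^2)$, independent of the sites, and $\sigma>0$ is fixed. The aim is to estimate $f(p_0)$, so the squared error risk is the integrated mean squared error.

Given a distance $\rho$, an estimator is *$\rho$-based* if it is a measurable function of the responses and of the matrix $\{\rho(p_i,p_j)\}_{0\le i,j\le n}$. It may depend on $n,k,b$ and $\sigma$, but it has no other access to $G$. Define
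$$M_\rho(n,b)=\inf_{\hat f\ \rho\text{-based}}\ \sup_{G\in\mathcal G_b}\ \sup_{f\in\mathcal F_k(G)}\mathbb E\{\hat f-f(p_0)\}^2 .$$
Let $M^\zeta_\rho(n,b)$ be the same quantity when distances are rounded down to multiples of $\zeta>0$.

Nearest neighbour rules, geographically weighted averages and kriging with a covariance that is a function of $\rho$ are all $\rho$-based. This includes any tuning from the responses and distances. The penalized estimator of Clemente et al. (2026) is not, since it uses the whole graph.

Positive constants $c,C$ depend only on $k$ and $\sigma$ unless stated otherwise. Put $r_n=n^{-2k/(2k+1)}$. On the unit interval, with the sites known, the minimax risk is at least $cr_n$ (Stone, 1982; Tsybakov, 2009, Ch. 2). The standard proof uses smooth functions that vanish near the endpoints, so it applies to $\mathcal F_k$. Consequently
$$M_\rho(n,b)\ge cr_n,\qquad M^\zeta_\rho(n,b)\ge cr_n,\tag{3}$$
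and the same bound holds for estimators that know the whole graph.

### 3.2. *Optimality of the resistance distance*

Form (2) from the $N=n+1$ sites, using exact or rounded resistances, and call the result $\tilde K$. Let $\tau=n^{-2/(2k+1)}$. Let $P$ be the orthogonal projection onto the span of the constant vector and the eigenvectors of $\tilde K$ with eigenvalue above $\tau$. Set
$$\hat f=\frac{\sum_{i=1}^nP_{0i}\,y_i}{1-P_{00}}\quad\text{if }P_{00}\le\tfrac12,\qquad\hat f=0\quad\text{otherwise}.\tag{4}$$
Except at sites of high leverage, this is least squares on the leading principal coordinates (Gower, 1966) of $R^{1/2}$.

**Theorem 1.** *Suppose that the resistances are exact, or rounded with $\zeta\le1/n$. For every $G\in\mathcal G_\infty$ and $f\in\mathcal F_k(G)$, the estimator (4) has risk at most $Cr_n$. Hence $cr_n\le M_R(n,b)\le Cr_n$ for all $0\le b\le\infty$.*

## 4. Nonparametric regression from shortest path distances

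### 4.1. *The minimax rate*

**Theorem 2.** *In the model of Section 3.1, let $\Delta=\{\min(b,n)/n^2\}^{2/3}$. For all $n\ge2$ and $0\le b\le\infty$,*
$$c\left\{r_n+\frac{\Delta}{(\log n)^3}\right\}\le M_d(n,b)\le C\min\left\{r_n+\Delta(\log n)^{5/3},\ n^{-2/3}\right\}.$$
*If $b\ge n^{1+\kappa}$ for a fixed $\kappa>0$, then $M_d(n,b)\ge c_\kappa n^{-2/3}$, where $c_\kappa>0$ depends only on $k,\sigma,\kappa$.*

**Corollary 1.** *Let $b=\lfloor n^a\rfloor$ for a fixed $a\ge0$, and let $a_k=(k+2)/(2k+1)$. Then $M_d(n,b)$ has order*
$$\begin{cases}n^{-2k/(2k+1)},&a<a_k,\\ n^{-(4-2a)/3}\ \text{ up to logarithmic factors},&a_k\le a\le1,\\ n^{-2/3},&a>1.\end{cases}$$

The lower bound comes from short parallel streets. They change the slope that Kirchhoff conditions impose on $f$, but a street with no site on it need not change any shortest path distance. Streets that do contain sites could still reveal the local frequency of parallel streets. Matching moments removes that information while preserving a difference in mean resistance.

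*Remark 1.* The lower bounds hold for graphs embedded in the plane with curved edges, even if the estimator also receives the exact Euclidean coordinates of all sites. When $b\ge n^{1+\kappa}$, the vertex degrees can be bounded in terms of $\kappa$.

*Remark 2.* For $k=2$, the upper bounds in Theorems 1 and 2 also hold when $p_0,\ldots,p_n$ are drawn from an unknown density bounded below by a known $\pi_0>0$. The constants then depend on $\pi_0$.

### 4.2. *What shortest paths reveal about resistances*

The upper bound rests on a deterministic comparison of two graphs with the same distance matrix.

The *core* of $G$ is what remains after repeatedly deleting pendant edges, and is taken to be empty for a tree. It is the union of at most $3\beta(G)$ *core paths*, possibly closed, whose interior points have degree two in the core. These paths have at most $2\beta(G)$ distinct endpoints.

**Definition 2.** *A graph with distinct sites $x_1,\ldots,x_n$ is $\eta$-regular if*

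*(i) every arc of length $\eta$ in a core path contains a site;*

*(ii) any two sites are joined by a shortest path on which consecutive sites are at most $\eta$ apart.*

Let $G,G^\circ\in\mathcal G_b$ carry $n$ sites each, with the same shortest path distances $d_{ij}$. Objects belonging to $G^\circ$ are marked by $\circ$. Let $z$ map $\{1,\ldots,n\}$ into a subset $Z_0$, with $d_{l,z(l)}\le\xi$ for all $l$. Writing $\delta_i$ for the unit mass at site $i$, define
$$g_{ij}=\frac{U^\circ_{\delta_i-\delta_j}}{d_{ij}},\qquad \mathcal D=\operatorname{conv}\left\{Q\big(g_{ij}(x^\circ_{z(l)})\big)_{l=1}^n:\ i\ne j\right\}.$$
The set $\mathcal D$ is symmetric about zero and depends only on $G^\circ$, its sites and $z$.

**Proposition 1.** *There is an absolute constant $C_0$ such that, if both graphs are $\eta$-regular and $\alpha\ge C_0(b+|Z_0|)\eta$, then*
$$(K-K^\circ)v\in\|v\|_1\,(4\xi\,\mathbb B+\alpha\mathcal D)\qquad\text{for all }v\in\mathbb R^n.$$

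**Lemma 3.** *Let $L=\lceil\log_2n\rceil+1$. For every integer $s\ge1$, there is a subspace $V_s$ of dimension at most $s$ that lies within distance $L(2/s)^{1/2}$ of every point of $\mathcal D$.*

For random sites, $\eta$ has order $(\log n)/n$. The distances therefore determine $K$ up to a perturbation of size about $b/n$. By Lemma 3, estimating the effect of a perturbation of size $\alpha$ costs about $(\alpha/n)^{2/3}$, which explains the term $\Delta$.

## 5. A characterization of the resistance distance

**Definition 3.** *A network distance assigns to every metric graph $G$ a bounded, measurable, symmetric function $\rho_G\ge0$ on $G\times G$, vanishing on the diagonal, such that:*

*(a) it is invariant under isometries, and multiplying all lengths by $t$ multiplies it by $t$;*

*(b) on an interval it is the usual distance;*

*(c) if $G$ is the union of $G_1$ and $G_2$, meeting at a single point $o$, then $\rho_G$ restricts to $\rho_{G_1}$ and $\rho_{G_2}$, and $\rho_G(x,y)=\rho_{G_1}(x,o)+\rho_{G_2}(o,y)$ for $x\in G_1$, $y\in G_2$.*

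Examples include $d$, $R$ and their convex combinations.

**Theorem 3.** *Let $\rho$ be a network distance that differs from $R$ on at least one graph. There is $c_\rho>0$, depending only on $\rho,k,\sigma$, such that*
$$M^\zeta_\rho(n,\infty)\ge c_\rho\,n^{-2/3}\qquad\text{for all }n\ge2\text{ and all }\zeta>0.$$

Together with Theorem 1, this shows that, for any precisions $0<\zeta_n\le1/n$, a network distance satisfies $M_\rho^{\zeta_n}(n,\infty)=o(n^{-2/3})$ if and only if it is the resistance distance.

## 6. Discussion

The difficulty with shortest path distances goes beyond the validity of covariance models. On graphs with many cycles they can lack information that resistance distances retain, and no choice of kernel, covariance or tuning rule recovers it. On trees, such as unbraided river networks, nothing is lost.

These are worst-case statements for smoothness defined by Kirchhoff conditions. They do not show that the London network is among the difficult graphs. The estimator that gives the intermediate rate in Theorem 2 searches over graphs, and serves only to show that the lower bound is sharp up to logarithms. Theorem 3 does not cover distances with a built-in length scale, such as the screened metrics of Bolin & Simas (2026).

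The exact logarithmic factors, nonuniform designs for $k>2$, and the corresponding questions for density estimation remain open.

# Supplementary Material

## A. Proofs of Section 2

### A.1. *Proof of Lemma 1*

Since $0\le R\le1$, the entries of $K$ are at most $1/N$ in absolute value. This gives the bound on $Kv$, and in particular $\|K\|\le1$.

For $v\in\mathbb R^N$, let $\nu=N^{-1}\sum_i(Qv)_i\delta_i$. Then $Kv=Q\boldsymbol U_\nu$, and (1) gives $\langle v,Kv\rangle=\mathcal E(U_\nu,U_\nu)\ge0$. Moreover,
$$\langle v,Q\boldsymbol g\rangle=\mathcal E(U_\nu,g)\le\|K^{1/2}v\|\,\mathcal E(g,g)^{1/2}$$
for all $v$, which proves the last assertion.

For the eigenvalues, take a closed walk of length two that traverses every edge twice. Assign to each site one time at which the walk visits it. Given $j\ge1$, mark $j$ equally spaced times, including zero, and also every $\lceil N/j\rceil$th site time. There are at most $2j$ marks. Each open interval between consecutive marks has length at most $2/j$ and contains at most $N/j$ site times. If $g$ vanishes at the marked points, the Cauchy–Schwarz inequality on each interval gives
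$$\|\boldsymbol g\|^2\le4j^{-2}\mathcal E(g,g).$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K$, and suppose that $\mu_{2j}>0$. The span of the first $2j$ eigenvectors contains some $v\ne0$ for which $U_\nu$ takes a single value on the marked points. For this $v$,
$$\mu_{2j}\langle v,Kv\rangle\le\|Kv\|^2=\|Q\boldsymbol U_\nu\|^2\le4j^{-2}\langle v,Kv\rangle.$$
Thus $\mu_{2j}\le4/j^2$, and the count follows. $\square$

### A.2. *Proof of Lemma 2*

Let $f_a=(-1)^af^{(2a)}$ for $0\le a\le m$. For $a<m$ we have $f_a\in H^2_{NK}(G)$. Therefore $\int f_{a+1}=0$ and
$$f_a(x)=\text{constant}-\tfrac12\int R(x,y)f_{a+1}(y)\,dy.$$
Given $x_i$, the average $N^{-1}\sum_jR(x_i,x_j)f_{a+1}(x_j)$ estimates this integral at $x_i$ with bias at most $1/N$ and variance at most $1/N$. The sample mean of $f_{a+1}$ has second moment at most $1/N$. Hence
$$Q\boldsymbol f_a=KQ\boldsymbol f_{a+1}+e_a,\qquad\mathbb E\|e_a\|^2\le C/N.$$
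Iteration gives the representation with $w=Q\boldsymbol f_m$ and $e=\sum_{a<m}K^ae_a$.

Clearly $\mathbb E\|w\|^2\le1$. Chebyshev's inequality gives $\Pr(\|\boldsymbol f_m\|_1>2)\le1/N$, and $\|w\|_1\le2\|\boldsymbol f_m\|_1$. If $k$ is odd, then $f_m\in H^1(G)$ has energy at most one, and Lemma 1 applies. $\square$

## B. Proofs of Section 3

### B.1. *Proof of Theorem 1*

We have $\|\tilde K\|\le1$ and $\|\tilde K-K\|\le1/(2n)\le\tau/2$. By Lemma 1, the rank of $P$ is at most $C\tau^{-1/2}$. Also $P$ commutes with $\tilde K$, and
$$\|(I-P)\tilde K\|\le\tau,\qquad\|K^m-\tilde K^m\|\le m/n.$$
Lemma 2 therefore gives
$$\|(I-P)\boldsymbol f\|\le\tau^m\|(I-P)w\|+m\|w\|/n+\|e\|.$$
If $k$ is odd, then $\|(I-P)w\|^2\le\|(I-P)K(I-P)\|\le2\tau$. For either parity, it follows that
$$\mathbb E\|(I-P)\boldsymbol f\|^2\le C(\tau^k+1/n).$$

When $P_{00}\le1/2$,
$$\hat f-f(p_0)=\frac{(P\boldsymbol f-\boldsymbol f)_0+\sum_{i\ge1}P_{0i}\varepsilon_i}{1-P_{00}},\qquad\sum_{i\ge1}P_{0i}^2\le P_{00}.$$
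Otherwise the loss is at most $4\le8P_{00}$. Permuting the sites permutes the rows and columns of $P$. By exchangeability, the risk is at most
$$4\,\mathbb E\|(I-P)\boldsymbol f\|^2+(4\sigma^2+8)\frac{\mathbb E\operatorname{tr}P}{n+1}\le C\left(\tau^k+\frac{\tau^{-1/2}}{n}\right)\le Cr_n.$$
The lower bound is (3). $\square$

## C. Proofs of Section 4

### C.1. *Proof of Proposition 1*

We identify sites with their indices. If $|Z_0|=1$, the rounding estimate at the end of Step 3 suffices, since there $\nu=0$. Assume therefore that $|Z_0|\ge2$.

*Step 1: reduction to graphs with few edges.* Consider a core path of length $\Lambda\ge6\eta$ in either graph. Choose its first and last sites, one site with position in $[\Lambda/3,\Lambda/3+\eta]$, and one in $[2\Lambda/3-\eta,2\Lambda/3]$. Consecutive chosen sites are at most $\Lambda/2$ apart along the path. Any other simple path between them covers the rest of the core path, so the arcs between them are shortest paths.

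Let $Z$ consist of $Z_0$ and all the chosen sites, so that $|Z|\le|Z_0|+24b$. Define
$$\Sigma=\{i:\ d_{ai}+d_{ia'}=d_{aa'}\text{ for some }a,a'\in Z\}.$$
This set is the same for both graphs. It contains $Z$ and every site on a core path of length at least $6\eta$.

Subdivide $G$ at $Z$. A *bridge* is an edge whose removal disconnects the graph. As long as some bridge has no point of $Z$ on one side, delete it together with that side. Call the remaining graph $\Gamma$. Each deleted part was attached at a single point. Hence $\Gamma$ contains $\Sigma$, and the deletions change neither distances nor the minimal energy of extensions of functions on $\Sigma$.

Take as vertices of $\Gamma$ the points of $Z$, the points of degree at least three, and the endpoints of core paths that lie in $\Gamma$. All leaves belong to $Z$, so at most $|Z|+2b$ points have degree at least three. Thus $\Gamma$ has at most $J=2|Z|+5b$ edges.

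Put $\eta'=6\eta$. Every open arc that lies in an edge of $\Gamma$ and avoids $\Sigma$ has length at most $\eta'$. Indeed, a bridge of $\Gamma$ separates two points of $Z$, so it lies on the shortest path given by Definition 2(ii), all of whose sites belong to $\Sigma$. Any other edge lies in one core path. That path is either shorter than $\eta'$, or has all its sites in $\Sigma$, in which case Definition 2(i) applies.

Construct $\Gamma^\circ$ from $G^\circ$ in the same way.

*Step 2: comparison of energies.* Call $i\in\Sigma$ *deep* in $\Gamma$ if it is farther than $2\eta'$ from every vertex. The closed ball of radius $\eta'$ about $i$ is then an arc on which $d$ is arc length. It contains a point of $\Sigma$ on each side of $i$. Two points $j,j'\ne i$ of this ball lie on opposite sides exactly when $d_{jj'}=d_{ji}+d_{ij'}$. So the two neighbours of $i$ in $\Sigma$ are determined by the distance matrix.

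Let $\mathcal C$ be the set of pairs $\{i,j\}$ in which $i$ is deep in both graphs and $j$ is one of its neighbours. In each graph, these pairs correspond to disjoint open arcs of lengths $d_{ij}$, containing no vertex and no point of $\Sigma$. Let $S$ be the rest of $\Gamma$. We claim that $S$ has length at most $36J\eta'$.

The points within $8\eta'$ of a vertex have total length at most $16J\eta'$. Any other $x\in S\setminus\Sigma$ lies between two consecutive points of $\Sigma$. Let $i$ be one of them. Then $i$ is within $\eta'$ of $x$ and farther than $7\eta'$ from the vertices of $\Gamma$. Since $x\in S$, the site $i$ is not deep in $\Gamma^\circ$, so it is within $2\eta'$ of one of the at most $J+1$ vertices of $\Gamma^\circ$.

The sites $i$ associated with one such vertex are at mutual distance at most $4\eta'$. The corresponding points $x$ thus lie in a ball of radius $5\eta'$ about one of these sites, and this ball is an arc of length $10\eta'$. The total length is at most $16J\eta'+10(J+1)\eta'$, proving the claim.

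For $\phi:\Sigma\to\mathbb R$, let $\mathcal E_\Sigma(\phi,\phi)$ be the minimal energy of an extension of $\phi$ to $G$. The minimization separates over the arcs and $S$:
$$\mathcal E_\Sigma(\phi,\phi)=\sum_{\{i,j\}\in\mathcal C}\frac{(\phi_i-\phi_j)^2}{d_{ij}}+\mathcal S(\phi,\phi),$$
where $\mathcal S$ is a nonnegative quadratic form. Extending $\phi$ with the same Lipschitz constant shows that $\mathcal S(\phi,\phi)\le36J\eta'\operatorname{Lip}(\phi)^2$.

The same holds in $G^\circ$, with the same sum over $\mathcal C$. The Cauchy–Schwarz inequality for $\mathcal S$ and $\mathcal S^\circ$ now gives, for a suitable $C_0$,
$$|\mathcal E_\Sigma(\phi,\psi)-\mathcal E^\circ_\Sigma(\phi,\psi)|\le\alpha\operatorname{Lip}(\phi)\operatorname{Lip}(\psi).\tag{C.1}$$

*Step 3: comparison of potentials.* Let $\nu,\omega$ be signed measures on $Z_0$ of total mass zero. Let $\phi$ and $\psi$ be the restrictions of $U_\nu$ and $U^\circ_\omega$ to $\Sigma$. By (1), these potentials are the extensions of minimal energy in their respective graphs. Therefore
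$$\mathcal E_\Sigma(\phi,\psi)=\int U^\circ_\omega\,d\nu=\int U^\circ_\nu\,d\omega,\qquad\mathcal E^\circ_\Sigma(\phi,\psi)=\int U_\nu\,d\omega.$$
Also $\operatorname{Lip}(\phi)\le|\nu|/2$ and $(\psi_i-\psi_j)/d_{ij}=\int g_{ij}\,d\omega$. Thus (C.1) yields
$$\int(U_\nu-U^\circ_\nu)\,d\omega\le\frac{\alpha|\nu|}2\max_{i\ne j}\int g_{ij}\,d\omega.$$
Since $\omega$ is arbitrary, the separation theorem shows that, on $Z_0$ and up to an additive constant, $U_\nu-U^\circ_\nu$ belongs to $(\alpha|\nu|/2)\operatorname{conv}\{g_{ij}\}$.

Finally, take $\nu=n^{-1}\sum_l(Qv)_l\delta_{z(l)}$, so that $|\nu|\le2\|v\|_1$. Replacing each site $l$ by $z(l)$ changes every resistance by at most $2\xi$. Hence $Kv$ is within $2\xi\|v\|_1$ of $Q\big(U_\nu(x_{z(l)})\big)_l$, and likewise for $K^\circ v$. Subtracting proves the proposition. $\square$

### C.2. *Proof of Lemma 3*

Subdivide $G^\circ$ at the sites and fix a root vertex $o$. Draw a spanning tree $\mathcal T$ with probability proportional to the product of the reciprocals of its edge lengths. For an oriented edge $e$ and a vertex $y$, let $\chi_{\mathcal T}(e,y)$ equal $1$ or $-1$ if the tree path from $y$ to $o$ crosses $e$ forwards or backwards, and zero otherwise.

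Kirchhoff's theorem states that the current through $e$, when a unit current flows from $y$ to $o$, equals $\mathbb E\chi_{\mathcal T}(e,y)$ (Bollobás, 1998, Ch. II). By the symmetry of $R$ and Ohm's law,
$$g_{ij}(y)-g_{ij}(o)=\sum_e\frac{\ell_e}{d_{ij}}\,\mathbb E\chi_{\mathcal T}(e,y).\tag{C.2}$$
Here the sum runs along a shortest path from site $i$ to site $j$, and $\ell_e$ is the length of $e$. The weights sum to one.

For fixed $\mathcal T$, order the indices $l$ according to when a depth-first search from $o$ first meets site $z(l)$. For each $e$, the function $l\mapsto\chi_{\mathcal T}(e,x^\circ_{z(l)})$ is, up to sign, the indicator of a possibly empty interval in this order.

As in the Rademacher–Menshov argument, each interval is a disjoint union of at most $2L$ dyadic intervals, and each index lies in at most $L$ dyadic intervals. Thus $\chi_{\mathcal T}(e,x^\circ_{z(l)})$ is the inner product of a vector depending on $(\mathcal T,e)$, of squared norm at most $2L$, and a vector depending on $(\mathcal T,l)$, of squared norm at most $L$.

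By (C.2), there are elements $a_{ij}$ and $b_l$ of a Hilbert space of vector-valued functions of $\mathcal T$ such that
$$g_{ij}(x^\circ_{z(l)})-g_{ij}(o)=(a_{ij},b_l),\qquad|a_{ij}|^2\le2L,\qquad|b_l|^2\le L.$$
The operator $a\mapsto Q\big((a,b_l)\big)_l$, with values in $(\mathbb R^n,\|\cdot\|)$, has squared Hilbert–Schmidt norm at most $L$. Its $(s+1)$th singular value is therefore at most $(L/s)^{1/2}$. The span $V_s$ of its first $s$ left singular vectors is within $L(2/s)^{1/2}$ of each generator of $\mathcal D$, and hence of every point of $\mathcal D$. $\square$

### C.3. *Proof of the upper bounds in Theorem 2*

First average the responses at the sites within distance $t=n^{-1/3}$ of $p_0$, returning zero if there are none. The ball has length at least $t$, so the risk is at most
$$t^2+2\sigma^2/(nt)+4e^{-nt}\le Cn^{-2/3}.$$
It remains to prove the other upper bound for $b\le n$ and large $n$. In the rest of this section, vectors are indexed by $1,\ldots,n$. Set
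$$\eta=\frac{20\log n}{n},\qquad\xi=r_n^{1/2},\qquad\tau=n^{-2/(2k+1)},\qquad\alpha=C_0(b+4/\xi)\eta.$$

*Step 1: a regular design.* Among the first $\lfloor n/2\rfloor$ sites, choose greedily a maximal set $Z_0$ with mutual distances above $\xi/2$. Let $z$ send each point of $G$ to its nearest point of $Z_0$, breaking ties by index. This partitions $G$ into *regions*. Each contains a ball of radius $\xi/4$, so $|Z_0|\le4/\xi$.

Let $\Omega$ be the event that:

1. the graph with sites $p_1,\ldots,p_n$ is $\eta$-regular;
2. every point of $G$ is within $\xi$ of $Z_0$;
3. every region of length $t$ contains at least $nt/4$ of these sites.

For condition 1, fix a shortest path for each pair of sites, depending only on that pair. Cut these paths and the core paths into consecutive arcs of length $\eta/2$, discarding remainders. The condition holds if every arc contains a site. It thus fails with probability at most $(n^2+1)(2/\eta)e^{-(n-2)\eta/2}$.

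For condition 2, cover $G$ by at most $8/\xi$ balls of radius $\xi/4$. It suffices that each contains one of the first $\lfloor n/2\rfloor$ sites. This fails with probability at most $(8/\xi)e^{-\lfloor n/2\rfloor\xi/4}$.

For condition 3, Chernoff's bound applied to the remaining sites gives failure probability at most $(4/\xi)e^{-n\xi/64}$. Since $\xi\ge n^{-1/2}$, we conclude that $\Pr(\Omega^c)\le C/n$.

*Step 2: the estimator.* Choose any $\eta$-regular $G^\circ\in\mathcal G_b$ whose sites reproduce the distances between $p_1,\ldots,p_n$. Return zero if there is none. On $\Omega$ there is one, namely $G$. The choice can be made measurably: for each of countably many combinatorial types, the requirements form a finite Boolean combination of linear inequalities in the edge lengths.

Let $P$ project onto the constants and the eigenvectors of $K^\circ$ with eigenvalue above $\tau$. Define
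$$B_a=(K^\circ)^a\quad(0\le a<m),\qquad B_m=\tau^{-1/2}(I-P)(K^\circ)^m.$$
These operators have norm at most one, because $m\ge1$ and $\tau\le1$. With $s=\lceil(\alpha^2n)^{1/3}\log n\rceil$ and $V_s$ from Lemma 3, put
$$\mathcal U=4\alpha\sum_{a=0}^mB_a\mathcal D,\qquad V=\operatorname{range}(P)+\sum_{a=0}^mB_aV_s.$$
Let $\hat{\boldsymbol g}$ be the least squares projection of $\boldsymbol y$ onto the closed convex set $V+\mathcal U$. The estimate $\hat f$ is the average of $\hat g_i$ over the sites in the region of $p_0$, truncated to $[-2,2]$. It is $d$-based.

*Step 3: approximation error.* Work on $\Omega\cap\{\|w\|_1\le4\}$, with $w$ from Lemma 2. We have
$$K^mw=(K^\circ)^mw+\sum_{a<m}B_a(K-K^\circ)K^{m-1-a}w.$$
Lemma 1 gives $\|K^jw\|_1\le4$ for all $j\ge0$. By Proposition 1, the sum is within $C\xi$ of $4\alpha\sum_{a<m}B_a\mathcal D$.

If $k$ is even, then $\|(I-P)(K^\circ)^mw\|\le\tau^{k/2}\|w\|$. If $k$ is odd, split the spectrum of $K$ at $\tau$ to write
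$$w=K^{1/2}v=\tau^{1/2}v_1+\tau^{-1/2}Kv_2,\qquad v_1,v_2\in\mathbb B.$$
Then
$$(I-P)(K^\circ)^mw=\tau^{1/2}(I-P)(K^\circ)^mv_1+\tau^{-1/2}(I-P)(K^\circ)^{m+1}v_2+B_m(K-K^\circ)v_2.$$
The first two terms have norm at most $\tau^{k/2}$, and the third is within $4\xi$ of $\alpha B_m\mathcal D$. Since $\tau^{k/2}=\xi$, both cases give
$$\operatorname{dist}(\boldsymbol f,V+\mathcal U)\le C\xi(1+\|w\|)+\|e\|.\tag{C.3}$$

*Step 4: stochastic error.* Let $\Pi$ project onto $V$. The least squares problem separates over $V$ and $(I-\Pi)\mathcal U$. On the second part, compare the fit with the point nearest to $(I-\Pi)\boldsymbol f$. Conditionally on the sites, this gives
$$\mathbb E\|\hat{\boldsymbol g}-\boldsymbol f\|^2\le\frac{\sigma^2\dim V}n+\operatorname{dist}^2(\boldsymbol f,V+\mathcal U)+2\,\mathbb E\max_{u\in\mathcal U}\langle\boldsymbol\varepsilon,(I-\Pi)u\rangle.$$
Here $\dim V\le C(\tau^{-1/2}+s)$. Each set $(I-\Pi)B_a\mathcal D$ is the convex hull of at most $n^2$ vectors of norm at most $L(2/s)^{1/2}$. The bound for a maximum of Gaussian variables shows that the last term is at most $C\alpha(\log n)^{3/2}(sn)^{-1/2}$.

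On $\Omega$, conditions 2 and 3 and the Lipschitz property bound the integrated squared error of $\hat f$ by $8\|\hat{\boldsymbol g}-\boldsymbol f\|^2+2\xi^2$. Outside $\Omega\cap\{\|w\|_1\le4\}$, an event of probability at most $C/n$, the loss is at most 16. By (C.3), Lemma 2 and the choice of $s$, the risk is at most
$$C\{r_n+(\alpha/n)^{2/3}\log n\}\le C\left[r_n+\{(b/n^2)^{2/3}+n^{-1}\}(\log n)^{5/3}\right].$$
Since $n^{-1}(\log n)^{5/3}\le Cr_n$, the bound follows. $\square$

*Proof of Remark 2.* Let the sites have density $\pi\ge\pi_0$. In Lemma 2, take $w$ to be the centred vector of values of $-f''/\pi$. Under $\pi$, this function has mean zero, first absolute moment at most one and second moment at most $1/\pi_0$. The proof of the lemma then applies with its bounds multiplied by $1/\pi_0$. In Step 1 above, multiply $\eta$ by $1/\pi_0$, and measure regions by $\pi$ in condition 3. Balls of radius $t\le1$ have probability at least $\pi_0t$. All remaining arguments use only exchangeability or hold for fixed sites. $\square$

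### C.4. *A lower bound for chains*

A *cell* is a metric graph with a left and a right terminal. Let $T$ be a power of two, and let $T\lambda\le1/4$. A *chain* consists of $T$ cells of total length $\lambda$ each, placed in series, each followed by a segment of length $1/(4T)$ called a *link*. Two end segments of equal length, at least $1/4$, bring the total length to one.

The *address* of a point is the index of its cell if it lies in a cell, and otherwise its position on the links or end segments. The distribution of the addresses of the sites does not depend on which cells are used.

Let $\pi_+$ and $\pi_-$ be distributions on finitely many cells of length $\lambda$. Suppose that the resistance between the terminals is at most $\ell$, and that its mean under $\pi_+$ exceeds its mean under $\pi_-$ by $\gamma>0$.

For a power of two $h\le T/2$, divide the cells into $2h$ consecutive groups of equal size. Given $\theta\in\{-1,1\}^h$, draw the cells independently, from $\pi_{\theta_j}$ in group $2j-1$ and from $\pi_{-\theta_j}$ in group $2j$.

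**Lemma 4.** *Suppose that $nT\ell^2\le1/400$. Let $O$ be a function of the chain and of $p_1,\ldots,p_n$ that includes their addresses. Suppose that, for each $h$, the distributions of $O$ under different $\theta$ are within $1/8$ in total variation. Consider an estimator that, when $p_0$ lies on a link, depends only on $O$, the responses and the address of $p_0$. Its maximal risk over these chains and over $\mathcal F_k$ is at least*
$$c(T\gamma/n)^{2/3}-C/n.$$

*Proof.* Let $u$ be the potential of a unit current between the two extremities of the chain, increasing to the right and zero at the left terminal of the first cell. It is linear on edges, satisfies the Kirchhoff conditions except at the extremities, and has $|u|,|u'|\le1$.

Let $\chi$ equal one on the cells and links. On each end segment, let it be a fixed smooth function of the distance from the inner endpoint, with values in $[0,1]$, equal to one up to $1/16$ and zero beyond $1/8$. Then $f=c_0\chi u$ belongs to $\mathcal F_k$ for a constant $0<c_0\le\sigma$ depending only on $k$ and $\sigma$.

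Define $\bar f_\theta$ on addresses as the expectation of $f$ under $\theta$, using the left terminal when the address is a cell. The cell resistances are independent and lie in $[0,\ell]$, and $u$ varies by at most $\ell$ within a cell. Hence, conditionally on the address of a uniform point,
$$\mathbb E_\theta(f-\bar f_\theta)^2\le c_0^2(\ell T^{1/2}/2+\ell)^2\le3c_0^2T\ell^2.\tag{C.4}$$

Because the groups are paired, $\bar f_\theta=\bar f+\sum_j\theta_j\varphi_j$, where $\bar f$ does not depend on $\theta$. The function $\varphi_j$ is supported on groups $2j-1$ and $2j$ with their links, a set of length at most $1/(2h)$. It rises from zero to
$$A=c_0\gamma T/(4h)$$
in equal steps, and returns to zero in the same way. Its average over the links of these groups is $A/2$, so the integral of $\varphi_j^2$ over them is at least $A^2/(16h)$.

Put $h_0=\{nc_0^2\gamma^2T^2/(2\sigma^2)\}^{1/3}$. If $h_0<1$, then $(T\gamma/n)^{2/3}\le C/n$ and there is nothing to prove. Otherwise, let $h$ be the power of two in $[h_0,2h_0)$. Since $h_0^3\le T/800$, we have $h\le T/2$. Also $nA^2/(h\sigma^2)\le1/8$.

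Let $\mathbb P_\theta$ be the law of $(O,\boldsymbol y)$, and let $\bar{\mathbb P}_\theta$ be its law when $\bar f_\theta$ replaces $f$ in the responses. By (C.4), their Kullback–Leibler divergence is at most $3/800$. By Pinsker's inequality, their total variation distance is below $1/16$.

If $\theta$ and $\theta'$ differ in one coordinate, first change the law of $O$ and then the Gaussian means. This gives
$$\operatorname{TV}(\bar{\mathbb P}_\theta,\bar{\mathbb P}_{\theta'})\le\frac18+\left(\frac{nA^2}{2h\sigma^2}\right)^{1/2}\le\frac38.$$
Thus $\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2$.

As $p_0$ varies over the links, the estimator defines a function $\hat f$ determined by $(O,\boldsymbol y)$. Assouad's argument, pairing the values of $\theta$ that differ in coordinate $j$, gives
$$2^{-h}\sum_\theta\mathbb E_\theta\int_{\rm links}(\hat f-\bar f_\theta)^2\ge\frac12\sum_j\int_{\rm links}\varphi_j^2\ge\frac{A^2}{32}.$$
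By (C.4), the average risk for $f$ is at least $A^2/64-C/n$. Finally, $A^2\ge c(T\gamma/n)^{2/3}$. $\square$

### C.5. *Proof of the lower bounds in Theorem 2*

Fix an integer $q\ge2$ and put
$$W=q^2+1,\qquad\ell=\frac1{4W\max(n,T)},\qquad\lambda=W\ell.$$
Then $T\lambda\le1/4$ and $nT\ell^2\le1/400$.

A cell consists of $W$ numbered *lanes* of length $\ell$, all attached to the left terminal. Lane zero is also attached to the right terminal. Each other lane is either *open*, meaning attached to the right terminal, or *closed*, meaning a dead end. The chain has at most $Tq^2$ independent cycles.

*The two distributions.* Let $X+q$ be binomial with parameters $2q$ and $1/2$. Given $X$, open a uniformly chosen set of $X^2$ of the $q^2$ optional lanes. Let $\pi_+$ and $\pi_-$ be the laws of the cell conditionally on $X$ being even and odd. Each of these events has probability $1/2$.

Finite differences of order $2q$ annihilate polynomials of lower degree. Hence $\mathbb E\{(-1)^Xp(X)\}=0$ for every polynomial $p$ of degree below $2q$.

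Given $X$, the probability that $a$ specified optional lanes are open and $a'$ others are closed is
$$\frac{(X^2)_a\,(q^2-X^2)_{a'}}{(q^2)_{a+a'}},$$
where $(x)_a$ is a falling factorial. This is a polynomial of degree $2(a+a')$ in $X$. So the states of any $q-1$ lanes have the same joint law under $\pi_+$ and $\pi_-$.

The resistance of a cell is $\ell/(1+X^2)$. Take imaginary parts at $x=\sqrt{-1}$ in the partial fraction identity
$$\sum_{j=-q}^q\binom{2q}{q+j}\frac{(-1)^j}{x+j}=\frac{(-1)^q(2q)!}{\prod_{j=-q}^q(x+j)}.$$
It follows that the mean resistances differ by
$$\gamma=2\ell\,\mathbb E\frac{(-1)^X}{1+X^2}=\frac{2\ell\,4^{-q}\binom{2q}q}{\prod_{j=1}^q(1+j^{-2})}\ge\frac{\ell}{4q^{1/2}}.$$
We have used $4^{-q}\binom{2q}q\ge1/(2q^{1/2})$ and $\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi<4$.

*The information available.* Let $O$ record the addresses of $p_1,\ldots,p_n$. For each site in a cell, let it also record the lane number, the position along the lane and the state of that lane.

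Deleting an optional lane that contains no site changes no distance between sites. A closed lane is a dead end, and an open one can be replaced by lane zero in any path. Hence, when $p_0$ lies on a link, the whole distance matrix is a function of $O$ and the address of $p_0$.

The addresses, lane numbers and positions are independent of the states. If no cell contains $q$ or more sites, the conditional law of the recorded states does not depend on $\theta$. The laws of $O$ therefore differ in total variation by at most
$$T(n\lambda)^q.\tag{C.5}$$

*General $b$.* Take $q=\lceil\log n\rceil+2$. If $\min(b,n)<q^2$, then $\Delta\le C/n$ and (3) suffices. Otherwise, let $T$ be the largest power of two not exceeding $\min(b,n)/q^2$. The chains belong to $\mathcal G_b$. Since $n\lambda=1/4$, the bound (C.5) is at most $n4^{-q}\le1/8$. Moreover,
$$T\gamma\ge c\,q^{-9/2}\min(b,n)/n.$$
Lemma 4 gives $M_d(n,b)\ge c\Delta/q^3-C/n$. By (3), $M_d(n,b)\ge cr_n\ge c/n$, so the negative term can be absorbed. This proves the first lower bound.

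*The case $b\ge n^{1+\kappa}$.* Fix $q\ge2$ with $(q-1)\kappa>1$, and let $T$ be the largest power of two not exceeding $n^{1+\kappa}/q^2$. For large $n$ we have $T\ge n$, and (C.5) is $O(n^{1-(q-1)\kappa})$, which tends to zero. Also $T\gamma\ge1/(16Wq^{1/2})$. Lemma 4 gives the bound $c_\kappa n^{-2/3}$ for large $n$, and (3) covers the remaining values. $\square$

*Proof of Remark 1.* The chains have degrees at most $W+1$. Place the links and end segments on a line, with the terminals of each cell $\ell/2$ apart. Fix in advance one plane curve for lane zero, and two for each optional lane, one for each state. Choose these curves of length $\ell$, meeting each other and the segments only at the appropriate terminals. The Euclidean coordinates of the sites are then functions of $O$ and the address of $p_0$ whenever $p_0$ lies on a link. Lemma 4 applies unchanged. $\square$

## D. Proofs of Section 5

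### D.1. *Proof of Theorem 3*

Choose a graph $H$ and terminals $u,v$ with $a=\rho_H(u,v)\ne R_H(u,v)$. Appending a unit segment in series adds one to both quantities, so we may assume that $a>0$.

Consider two cells: $H$, and a segment of length $a$. If their total lengths differ, attach a dead end to the left terminal of the shorter one, so that both have the same length $\lambda_0$. Now multiply all lengths by $1/(4T\lambda_0)$.

The two cells have total length $\lambda=1/(4T)$ and the same $\rho$-distance between their terminals. Their resistances are at most $\ell=1/(4T)$, and differ by an amount $\gamma$ for which
$$T\gamma=\frac{|a-R_H(u,v)|}{4\lambda_0}>0$$
does not depend on $T$. Let $\pi_+$ and $\pi_-$ be the point masses at these cells, and let $O$ consist of the addresses alone. Lemma 4 applies as soon as $T\ge25n$.

Let $s_i$ be the $\rho$-distance from the left extremity of the chain to $p_i$, or to the left terminal of its cell if $p_i$ lies in one. By Definition 3, $s_i$ depends only on the address of $p_i$, and
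$$\rho(p_i,p_j)=|s_i-s_j|+O(1/T)$$
uniformly over chains and sites.

Fix $n$ and $\zeta$, and let $T\to\infty$ through powers of two. The $s_i$ are independent. Their common law converges to one with a piecewise constant density, because the middle part of the chain has fixed mass, fixed $\rho$-length and period $O(1/T)$. The probability that some $|s_i-s_j|$ with $i\ne j$ is within $O(1/T)$ of a multiple of $\zeta$ therefore tends to zero. So the rounded matrices of $\rho(p_i,p_j)$ and of $|s_i-s_j|$ coincide with probability tending to one, uniformly over chains.

Any estimator can be truncated to $[-2,2]$ without increasing its risk. The risk of a truncated estimator based on rounded distances then differs by $o(1)$ from that of an estimator based on addresses. Lemma 4 gives
$$M^\zeta_\rho(n,\infty)\ge c_\rho n^{-2/3}-C/n,$$
with constants that do not depend on $\zeta$. Using (3) to absorb the last term completes the proof. $\square$
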